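\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathrm G}
\newcommand{\D}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\supp}{supp}

\title{\bf The Joint Distributions Behind Non-Gaussian Pseudo-likelihoods: Single-index and Additive-error Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-likelihood methods estimate a graph, possibly a covariate-dependent one, by regressing each variable on the others. They can be made non-Gaussian by changing the error distribution, and Dasgupta et al.\ (2023) left open which data generating mechanisms the result describes. We answer this for two classes of regressions, fixing neither the regression functions nor the error laws. First, let each full conditional depend, in an arbitrary way, on one continuous scalar index of the other variables. Suppose that the density is positive and real analytic on a box and that its graph is connected with at least three nodes. Up to univariate factors and transformations, the density is then the exponential of a multiaffine polynomial, a power of such a polynomial, or locally a function of a sum. If any edge is missing, only the first form occurs, so the exponential families assumed in Besag's auto-models are forced. Second, let each error be additive and independent of the regressors, with a continuous regression function and a positive density on the line whose logarithm is a difference of convex functions. We list all the resulting joint laws. A node can have a neighbor only if its error is normal, log-gamma, log-$F$ or asymmetric Laplace. The first two support every graph, the third supports only disjoint unions of complete graphs, and the fourth gives a family of piecewise log-linear densities. Under the corresponding regularity of the true conditionals, no other law can be approximated arbitrarily well by additive-error regressions.
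\end{abstract}

\section{Introduction}
An undirected graphical model summarizes a random vector $X=(X_1,\ldots,X_p)$ by a graph $\G$ in which $j$ and $k$ are joined unless $X_j$ and $X_k$ are independent given the other coordinates. When the joint likelihood is hard to handle, a standard remedy is to fit one regression for each variable given the rest and to multiply their likelihoods \citep{besag75,mb}. \citet{source} made this pseudo-likelihood covariate-dependent by weighting the subjects, and obtained a graph $\G(z)$ for each covariate value $z$. Their regressions are linear with normal errors, as are the full conditionals of a Gaussian vector.

The weighting does not need normality. \citet{source} observe in their discussion that other error laws can be substituted, and they leave open which true distributions could then be approximated. The obstacle is that $p$ regressions written down separately need not be the conditionals of any joint law. An answer therefore determines when such a method can be correctly specified, and which graphs it can describe when it is.

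\subsection{Current Literature}
Several methods use non-Gaussian node-wise models while acknowledging that these may be incompatible. \citet{guha} use asymmetric Laplace errors, \citet{voorman} use nonlinear additive means, and \citet{ali} use additive quantile regressions.

The main compatibility results start from a prescribed family. \citet{besag74} derived the joint law when the full conditionals are exponential families, and \citet{yang} and \citet{chen} developed this construction for graph estimation. \citet{acs} treat many other prescribed families, including Pareto conditionals. These results do not say which families are possible in the first place.

The results known to us for unspecified errors concern linear regressions or two variables. For linear regressions with independent errors, dependence forces normality by the Darmois--Skitovich theorem \citep{klr}. The bivariate problem goes back to \citet{narumi}. The closest work is that of \citet{hoyer} and \citet{zh} on causal identifiability. Assuming three derivatives, they obtain a differential equation for pairs that follow an additive-error model in both directions, and \citet{zh} classify its solutions. The three smooth error types in Section~\ref{sec:add} already appear in their bivariate analysis. Their assumptions exclude Laplace errors, and with two variables the question of sparsity does not arise.

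\subsection{Proposed formulation}
We treat the regression functions, the error families and the joint law as unknown together. The results are of three kinds.

\noindent{\bf Sparsity forces exponential families:}
Theorem~\ref{thm:index} classifies the positive analytic densities on a box, with a connected graph and $p\ge3$, whose full conditionals each depend on one continuous index. There are three forms, one of them described locally. Only an auto-model can have a missing edge. For such densities this is a converse to Besag's construction.

\noindent{\bf Four error laws:}
Theorem~\ref{thm:add} lists the joint laws with additive independent errors at every node. It assumes continuous regression functions and error log-densities that are differences of convex functions on $\R$, so kinks are allowed. Allowing them adds exactly one family, which we have not seen before. Its errors are asymmetric Laplace, the law used in the method that \citet{source} cite as their example. Corollary~\ref{cor:approx} shows that, for true conditionals of the same regularity, asking only for approximation adds nothing to the list.

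\noindent{\bf The error law restricts the graph:}
In the same additive setting, Theorem~\ref{thm:graph} shows that a common error law permits an arbitrary map $z\mapsto\G(z)$ if and only if it is normal or log-gamma.

Section~\ref{sec:model} defines the models, and Section~\ref{sec:curv} introduces the invariant on which the proofs rest. Section~\ref{sec:results} states the classifications and Section~\ref{sec:ex} gives examples. The assumptions are collected in Appendix~A. The proofs are in Appendix~B, with auxiliary results in Appendix~C.

\section{A pseudo-likelihood with general errors}\label{sec:model}
Let subject $i$ have response vector $x_i$ and covariate $z_i$, and write $x_{-j}$ for a vector without its $j$-th coordinate. At a covariate value $z$, a general weighted log pseudo-likelihood is
\[
\sum_i \mathrm w(z,z_i)\sum_{j=1}^p \log q_j\{x_{ij};m_j(x_{i,-j})\}.
\]
Here $\mathrm w$ is a similarity weight, $m_j$ is real valued, and $q_j(\cdot\,;m)$ is a family of densities. Both $m_j$ and $q_j$ may depend on $z$. Linear $m_j$ and normal $q_j$ give the criterion of \citet{source}. We fix $z$ until Section~\ref{sec:cov} and let $f$ be the density of $X$ given $z$. The working model is exact if
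\begin{equation}\label{eq:model}
f(x_j\mid x_{-j})=q_j\{x_j;m_j(x_{-j})\}\qquad\text{for all $x$ and $j$.}
\end{equation}

We use only a local consequence of \eqref{eq:model}. Call node $j$ \emph{single-index} if there is a continuous real function $m_j$, defined on some nonempty open set of values $w$ of $x_{-j}$, such that $m_j(w)=m_j(w')$ implies $f(\cdot,w)\propto f(\cdot,w')$. Nothing is assumed about the family $q_j$.

The \emph{additive-error} model is the special case
\begin{equation}\label{eq:add}
X_j=m_j(X_{-j})+\epsilon_j,\qquad \epsilon_j\text{ independent of }X_{-j},\qquad j=1,\ldots,p.
\end{equation}
Call a density on $\R$ \emph{regular} if it is positive and its logarithm is a difference of two convex functions. Every positive $C^2$ density and every positive log-concave density is regular.

We use the Hammersley--Clifford theorem in the following form \citep{lauritzen}. If $f$ is continuous and positive on a box, then $\log f$ is a sum of functions, each involving only the variables of one clique of $\G$. In particular the connected components of $\G$ are independent and can be studied separately.

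\section{A curvature shared by all the regressions}\label{sec:curv}
Let $f$ be positive and real analytic on a box $\D$ (Assumption A). Put $L=\log f$ and $g_{jk}=\partial_j\partial_kL$ for $j\ne k$. This is the local dependence function of \citet{hw}, and $jk$ is an edge exactly when $g_{jk}\not\equiv0$.

\begin{lemma}\label{lem:rank}
Under Assumption A, node $j$ is single-index if and only if
\begin{equation}\label{eq:rank}
g_{jk}(y,w)\,g_{jl}(y',w)=g_{jl}(y,w)\,g_{jk}(y',w)
\end{equation}
for all $k,l\ne j$, all values $y,y'$ of $x_j$ and all values $w$ of $x_{-j}$.
\end{lemma}

Let $\D^\circ$ be the open dense set on which $g_{jk}\neq0$ for every edge $jk$. On it define
\[
K_{jk}=\frac{\partial_j\partial_k\log|g_{jk}|}{g_{jk}}\qquad\text{for each edge }jk.
\]
Up to a constant factor, this is the curvature of the metric $g_{jk}\,dx_j\,dx_k$, which \citet{km} use in optimal transport. The condition that it be constant is Liouville's equation. It is useful here because it is symmetric in $j$ and $k$, yet in a single-index model it depends only on the regression at $j$. It therefore propagates through the graph.

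\begin{lemma}\label{lem:curv}
Under Assumption A, suppose that $\G$ is connected, $p\ge3$, and every node is single-index. Then all the $K_{jk}$ equal one function $K$ on $\D^\circ$. If $\G$ is not complete, then $K\equiv0$.
\end{lemma}

\section{Classification of the joint distributions}\label{sec:results}
A polynomial is \emph{multiaffine} if it has degree at most one in each variable. We write it as $P(t)=\sum_Sc_St^S$, where $S$ ranges over sets of nodes and $t^S=\prod_{j\in S}t_j$.

\subsection{Single-index regressions}
\begin{theorem}\label{thm:index}
Let $f$ be positive and real analytic on a box $\D$, with a connected graph and $p\ge3$. Every node is single-index if and only if one of the following holds, for analytic functions $t_j=t_j(x_j)$ and $b_j=b_j(x_j)>0$.
\begin{enumerate}
\item[(E)] $f=\exp\{P(t_1,\ldots,t_p)\}\prod_jb_j$ on $\D$, with $P$ multiaffine.
\item[(P)] $f=P(t_1,\ldots,t_p)^{-\lambda}\prod_jb_j$ on $\D$, with $\lambda\ne0$ and $P$ multiaffine and positive on the range of $t$.
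\item[(S)] $f=\psi(t_1+\cdots+t_p)\prod_jb_j$ on some open sub-box of $\D$, with $\psi$ positive and analytic.
\end{enumerate}
If every node is single-index and $\G$ is not complete, then (E) holds.
\end{theorem}

The forms arise when $K$ is zero, a nonzero constant, or nonconstant, although they overlap for special $\psi$. Form (E) is the auto-model with interactions of all orders. Form (P) includes laws with Pareto conditionals and the Farlie--Gumbel--Morgenstern copulas. Form (S) includes Archimedean copulas with analytic densities. It is stated locally because of examples such as $\psi(x_1x_2x_3)\prod_jb_j$, where the product becomes a sum of logarithms only within an orthant. The condition $p\ge3$ is needed, since for $p=2$ the other variable is itself an index.

\begin{cor}\label{cor:exp}
Under Assumption A, suppose that $\G$ is connected but not complete and that every node is single-index.
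\begin{enumerate}
\item[(a)] Every full conditional is a one-parameter exponential family,
\[
f(x_j\mid x_{-j})\propto b_j(x_j)\exp\{\eta_j(x_{-j})t_j(x_j)\}.
\]
\item[(b)] Suppose further that $\G$ is not a star and that \eqref{eq:model} holds with linear indices $m_j=\theta_j^{\mathrm T}x_{-j}$. Then
\[
f(x)=\exp\Big(\sum_{j<k}A_{jk}x_jx_k\Big)\prod_j\tilde b_j(x_j)
\]
for a symmetric matrix $A$, and $\theta_j$ is a nonzero multiple of $(A_{jk})_{k\ne j}$.
\end{enumerate}
\end{cor}

At a node with two nonadjacent neighbors, part (a) is a relative of the Darmois--Koopman--Pitman theorem \citep[see][]{bnp}. Lemma~\ref{lem:curv} carries the conclusion to the remaining nodes. Part (b) interprets the coefficients of an exact non-Gaussian pseudo-likelihood. As in the Gaussian case, they are rescaled rows of one symmetric interaction matrix.

\subsection{Additive errors}\label{sec:add}
We now drop analyticity. Consider the following classes of error densities, each given up to translation and normalization.
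\begin{center}
\begin{tabular}{lll}
\toprule
Class & Density at $u$ & Parameters\\
\midrule
normal & $\exp(-\beta u^2/2)$ & $\beta>0$\\
log-gamma & $e^{a\beta u}\exp(-e^{\beta u})$ & $\beta\ne0,\ a>0$\\
log-$F$ & $e^{a\beta u}(1+e^{\beta u})^{-\lambda}$ & $\beta\ne0,\ 0<a<\lambda$\\
asymmetric Laplace & $e^{a\beta u}/\max(1,e^{\beta u})$ & $\beta\ne0,\ 0<a<1$\\
\bottomrule
\end{tabular}
\end{center}
The Gumbel law is log-gamma and the logistic law is log-$F$. The other three classes are limits of the log-$F$ family studied by \citet{prentice}.

\begin{lemma}\label{lem:pair}
Let $(X,Y)$ have a density $e^F$ on $\R^2$ with
\begin{equation}\label{eq:pair}
F(x,y)=F_1(x)+\Phi(y-m(x))=F_2(y)+\Psi(x-n(y)).
\end{equation}
Suppose that $e^\Phi$ and $e^\Psi$ are regular densities, that $F_1,F_2,m,n$ are continuous, and that $m$ is not constant. Then $e^\Phi$ and $e^\Psi$ belong to the same one of the four classes. In the log-$F$ case they have the same $\lambda$. In the asymmetric Laplace case $m$ is constant on a half-line.
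\end{lemma}

The main step is a dichotomy. Either $\Phi,\Psi,m,n$ are all infinitely differentiable, or each error log-density is piecewise linear with exactly one kink.

\begin{theorem}\label{thm:add}
A random vector satisfies \eqref{eq:add} with continuous regression functions and regular error densities (Assumption B) if and only if its coordinates split into independent blocks of the following kinds. A block is either a single variable with a regular density, or has
\begin{enumerate}
\item[(i)] a nonsingular normal density,
\item[(ii)] a density proportional to $\prod_jt_j^{a_j}\,\exp\big(-\sum_Sc_St^S\big)$,
\item[(iii)] a density proportional to $\prod_jt_j^{a_j}\,\big(\sum_Sc_St^S\big)^{-\lambda}$, or
\item[(iv)] a density proportional to $\prod_jt_j^{a_j}\,\big(\max_Sc_St^S\big)^{-1}$.
\end{enumerate}
These are densities in $x$, with $t_j=e^{\beta_jx_j}$, and $j$ and $S$ range over the block. The constants $\beta_j\ne0$, $a_j$, $c_S\ge0$ and $\lambda>0$ are subject only to integrability. The errors in (i)--(iv) are normal, log-gamma, log-$F$ and asymmetric Laplace, respectively.
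\end{theorem}

Under Assumption B, a node with a Student or Huber error is therefore independent of all the others, however the regression functions are chosen. Asymmetric Laplace errors allow dependence, but by Lemma~\ref{lem:pair} not with linear regression functions. The theorem also covers transformation models $h_j(X_j)=m_j(X_{-j})+\epsilon_j$ with homeomorphisms $h_j$ onto $\R$, since it can be applied to the transformed vector.

To address approximation, define the smallest population misfit of an additive-error pseudo-likelihood,
\[
\Delta(f)=\sum_{j=1}^p\inf_{m,\varphi}\ \E\,\mathrm{D_{KL}}\big\{f(\cdot\mid X_{-j})\,\big\|\,\varphi(\cdot-m(X_{-j}))\big\}.
\]
Each infimum is over all measurable functions $m$ and all densities $\varphi$, regular or not.

\begin{cor}\label{cor:approx}
Let $f$ be positive on $\R^p$, with full conditional densities that are regular and jointly continuous (Assumption C). Then $\Delta(f)=0$ if and only if $f$ is one of the laws in Theorem~\ref{thm:add}.
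\end{cor}

\subsection{Covariate-dependent underlying graph}\label{sec:cov}
Fix a regular density $\varphi$. Call a graph \emph{attainable} if it is the graph of a vector that satisfies \eqref{eq:add} with continuous regression functions and error density $\varphi$ at every node. A covariate-dependent graph has an exact model of this kind precisely when every $\G(z)$ is attainable.

\begin{theorem}\label{thm:graph}
Let $\varphi$ be a regular density.
\begin{enumerate}
\item[(a)] If $\varphi$ is normal or log-gamma, every graph is attainable.
\item[(b)] If $\varphi$ is log-$F$, the attainable graphs are the disjoint unions of complete graphs.
\item[(c)] If $\varphi$ is asymmetric Laplace, every disjoint union of complete graphs is attainable, as is the complete graph on four nodes with one edge removed. In every attainable graph, the neighbors of each non-isolated node induce a connected subgraph.
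\item[(d)] For any other $\varphi$, only graphs without edges are attainable.
\end{enumerate}
In particular, a tree with at least three nodes is attainable if and only if $\varphi$ is normal or log-gamma.
\end{theorem}

\section{Examples}\label{sec:ex}
\subsection{Log-gamma errors on an arbitrary graph}
Let $\varphi$ be log-gamma as in the table, and let $c_{jk}(z)=c_{kj}(z)\ge0$ be arbitrary. The auto-gamma model on the logarithmic scale is
\begin{equation}\label{eq:gamma}
f(x\mid z)\propto\prod_j\varphi(x_j)\,\exp\Big\{-\sum_{j<k}c_{jk}(z)e^{\beta(x_j+x_k)}\Big\}.
\end{equation}
It is integrable because the exponential factor is at most one. It satisfies \eqref{eq:add} with
\[
m_j=-\beta^{-1}\log\Big\{1+\sum_{k\ne j}c_{jk}(z)e^{\beta x_k}\Big\},
\]
and its edges are the pairs with $c_{jk}(z)>0$. Edges can appear and vanish continuously in $z$, with no positive definiteness constraint linking them.

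\subsection{Asymmetric Laplace errors}
Write $u_+=\max(u,0)$ and $\varphi(u)\propto\exp(a\beta u-\beta u_+)$, where we may take $\beta>0$. For every real $b$,
\begin{equation}\label{eq:shift}
y_+-\{\min(y,b)\}_+=(y-b_+)_+.
\end{equation}
Hence
\begin{equation}\label{eq:lap}
f(x)\propto\prod_j\varphi(x_j)\,\exp\big[\beta\{\min(1,x_1,\ldots,x_p)\}_+\big]
\end{equation}
satisfies \eqref{eq:add} with $m_j=\{\min(1,\min_{k\ne j}x_k)\}_+$, and its graph is complete. For $p=2$, each variable is the other one clipped to $[0,1]$, plus an independent error. This is a reversible additive-noise model outside the smooth setting of \citet{hoyer} and \citet{zh}.

For $p=4$ consider
\begin{equation}\label{eq:diamond}
f(x)\propto\prod_j\varphi(x_j)\,\exp\big[\beta\{\min(1,x_1,x_2,x_3)\}_++\beta\{\min(1,-x_1,-x_2,-x_4)\}_+\big].
\end{equation}
Once $x_2$ is fixed, at most one of the two interaction terms can be nonzero. By \eqref{eq:shift} and its reflection, \eqref{eq:add} holds at node $1$ with
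\[
m_1=\{\min(1,x_2,x_3)\}_+-\{\min(1,-x_2,-x_4)\}_+,
\]
and symmetrically at node $2$. Likewise $m_3=\{\min(1,x_1,x_2)\}_+$ and $m_4=-\{\min(1,-x_1,-x_2)\}_+$. The only missing edge is $34$. The conditionals are not one-parameter exponential families, so analyticity cannot simply be dropped from Corollary~\ref{cor:exp}.

\section{Discussion}
In a node-wise model, the choice of error law also decides which graphs can be described exactly. Under the assumptions above, logistic errors permit only unions of cliques, Student errors permit no edges, and Gumbel errors permit every graph. These are statements about model specification. A misspecified pseudo-likelihood may still select the right graph under further conditions, such as those of \citet{guha}.

Several questions remain open. Theorem~\ref{thm:graph}(c) does not characterize the Laplace graphs completely, and Corollary~\ref{cor:approx} does not quantify $\Delta(f)$. Models with two indices, such as a location and a scale that both depend on $x_{-j}$, are not covered. Neither are errors with restricted support, for which there are more solutions. For instance, the density proportional to $e^{-\sum_jx_j}$ on any nonempty open increasing subset of the positive orthant has shifted exponential conditionals.

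\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Assumptions for the theoretical results}
\noindent{\bf Assumption A (Analytic density).} The density $f$ is supported on a product $\D$ of open intervals, possibly unbounded, and is positive and real analytic there.

\medskip\noindent{\bf Assumption B (Additive errors).} Model \eqref{eq:add} holds, each $m_j$ is continuous on $\R^{p-1}$, and each $\epsilon_j$ has a regular density $\varphi_j=e^{\Phi_j}$.

\medskip\noindent{\bf Assumption C (Regular conditionals).} The density $f$ is positive on $\R^p$. Each $f(x_j\mid x_{-j})$ has a version that is continuous in $x$ and is a regular density for every $x_{-j}$.

\medskip
A function on $\R$ is a difference of convex functions exactly when it is locally Lipschitz and its derivative has a version of locally bounded variation. Its second distributional derivative is then a signed Radon measure. Assumption B involves no moment conditions and does not presuppose a joint density.

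\subsection{Proofs of main theorems}
\paragraph{Notations.} A function is \emph{free of} a variable if it does not depend on it. A \emph{slice} is obtained by fixing the variables not mentioned. We repeatedly use the fact that an analytic identity on an open subset of a box holds on the whole box.

\subsubsection{Proof of Lemma~\ref{lem:rank}}
Let $m_j$ be an index on an open set $U$, and suppose that \eqref{eq:rank} fails. By analyticity it fails at some $(y,y',w)$ with $w\in U$. By the inverse function theorem, the map
\[
(w_k,w_l)\mapsto\big(\partial_jL(y,w),\ \partial_jL(y',w)\big)
\]
is injective on a small disc. Its value is determined by $m_j(w)$. So $m_j$ is a continuous injection of a disc into $\R$, which is impossible.

Conversely, assume \eqref{eq:rank}. An isolated node has a constant index. Otherwise choose $(y_0,w_0)$ such that $m(w)=\partial_jL(y_0,w)$ has nonzero gradient at $w_0$. Take a neighborhood $U$ of $w_0$ in which the gradient is nonzero and the level sets of $m$ are connected. By \eqref{eq:rank}, $\nabla_w\partial_jL(y,w)$ is a multiple of $\nabla m(w)$ for every $y$. Hence $\partial_jL(\cdot,w)$ does not change along these level sets, and $m$ is an index on $U$. \qed

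\subsubsection{Proof of Lemma~\ref{lem:curv}}
Differentiating \eqref{eq:rank} in $y'$ at $y'=y$ gives $g_{jk}\partial_jg_{jl}=g_{jl}\partial_jg_{jk}$. Since $j$ has a neighbor, there is an analytic function $r_j$ on $\D^\circ$ with
\begin{equation}\label{eq:r}
\partial_jg_{jk}=r_jg_{jk}\qquad(k\ne j).
\end{equation}
Differentiating in $x_l$, for $l\ne j$, gives
\[
\partial_j\partial_lg_{jk}=g_{jk}\,\partial_lr_j+r_j\,\partial_lg_{jk}.
\]
The left side and the last term are symmetric in $k$ and $l$. Therefore $g_{jk}\partial_lr_j=g_{jl}\partial_kr_j$, and there is a function $K_j$ with $\partial_kr_j=K_jg_{jk}$ for all $k\ne j$.

For an edge $jk$, \eqref{eq:r} shows that $K_j=K_{jk}=K_{kj}=K_k$. By connectedness all these functions equal one function $K$, and
\begin{equation}\label{eq:K}
\partial_kr_j=Kg_{jk}\qquad(k\ne j).
\end{equation}
For later use, differentiate \eqref{eq:K} in $x_l$ and use symmetry again to obtain
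\begin{equation}\label{eq:dK}
g_{jk}\,\partial_lK=g_{jl}\,\partial_kK\qquad(k,l\ne j).
\end{equation}

A connected incomplete graph has a node $j$ with nonadjacent neighbors $k$ and $l$. Then $\partial_lg_{jk}=\partial_jg_{kl}=0$, so $\partial_lr_j=0$ by \eqref{eq:r}. By \eqref{eq:K}, $Kg_{jl}=0$, and hence $K\equiv0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:index}}
\emph{Sufficiency.} In case (E), $\partial P/\partial t_j$ is an index. In case (P), an index is $(\partial P/\partial t_j)/P$ with $x_j$ held at a fixed value. In case (S), $g_{jk}=(\log\psi)''\,t_j't_k'$ satisfies \eqref{eq:rank} on the sub-box, hence everywhere, and Lemma~\ref{lem:rank} applies.

For necessity, fix an open box $\mathcal B\subset\D^\circ$ and a point $x^0\in\mathcal B$.

\medskip\noindent\emph{Case 1: $K$ is constant on $\mathcal B$.} Fix $j$ and put $s=\partial_jL$. By \eqref{eq:K}, $r_j-Ks$ is a function $\alpha(x_j)$ on $\mathcal B$. By \eqref{eq:r}, for $k\ne j$,
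\[
\partial_k\big(\partial_js-\tfrac K2s^2-\alpha s\big)=(r_j-Ks-\alpha)g_{jk}=0.
\]
Thus all the slices of $s$ in $\mathcal B$ solve one Riccati equation,
\begin{equation}\label{eq:riccati}
\partial_js=\tfrac K2s^2+\alpha(x_j)s+\gamma(x_j).
\end{equation}

Suppose that $K\ne0$ and put $h=f^{-K/2}$. Then \eqref{eq:riccati} becomes the linear equation $\partial_j^2h=\alpha\,\partial_jh-\tfrac K2\gamma h$. Its solutions form a two-dimensional space. So every $3\times3$ determinant $\det[h(y_a,w_b)]$ vanishes for arguments in $\mathcal B$, and hence for all arguments in $\D$. The slices $h(\cdot,w)$ therefore span a space of dimension at most two. They are not all proportional, because $j$ has a neighbor. Choose two nonproportional slices and write them as $u_j>0$ and $u_jt_j$. Doing this for every $j$, we find that $h/\prod_ju_j$ is affine in each $t_j$ separately. Lemma~\ref{lem:multi}(a) gives (P) with $\lambda=2/K$.

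Suppose that $K=0$ and put $\tilde L(x)=L(x)-\sum_kL(x_k,x^0_{-k})$. By \eqref{eq:riccati}, the slices of $\partial_j\tilde L$ in $\mathcal B$ solve $h'=\alpha h$. Their $2\times2$ determinants vanish there, and hence everywhere. So all slices of $\partial_j\tilde L$ are multiples of one analytic function $t_j'$, which is not identically zero because $j$ has a neighbor. Thus $\tilde L$ is affine in each $t_j$, and Lemma~\ref{lem:multi}(a) gives (E). By Lemma~\ref{lem:curv}, this case covers every incomplete graph.

\medskip\noindent\emph{Case 2: $K$ is not constant on $\mathcal B$.} Then $\G$ is complete. Some $\partial_kK$ is not identically zero on $\mathcal B$. Since $p\ge3$, \eqref{eq:dK} shows that the same is true for every $k$. Shrink $\mathcal B$ so that no $\partial_kK$ vanishes on it.

We use a separability argument in the manner of \citet{leontief}. For distinct $j,k,l$, \eqref{eq:dK} gives
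\[
\rho_{kl}:=\log\Big|\frac{\partial_kK}{\partial_lK}\Big|=\log\Big|\frac{g_{jk}}{g_{jl}}\Big|,
\]
which is free of $x_j$ by \eqref{eq:r}. So $\rho_{kl}$ depends only on $(x_k,x_l)$. As $\rho_{kl}-\rho_{kj}=\rho_{jl}$ is free of $x_k$, the derivative $\partial_k\rho_{kl}$ is the same for all $l\neq k$ and is a function of $x_k$ alone.

Choose $t_k$ with $t_k'\ne0$ and $t_k''/t_k'=\partial_k\rho_{kl}$. Then $\rho_{kl}-\log|t_k'/t_l'|$ is constant. After multiplying the $t_k$ by constants, $\partial_kK/t_k'$ is the same for all $k$. By \eqref{eq:dK}, $g_{jk}/(t_j't_k')$ is then the same function $H$ for all pairs.

In the coordinates $t$, every mixed second derivative of $L$ equals $H$. For distinct $j,k,l$,
\[
\frac{\partial H}{\partial t_j}=\frac{\partial^3L}{\partial t_j\,\partial t_k\,\partial t_l}=\frac{\partial H}{\partial t_k}.
\]
So $H$ is a function of $\sum_jt_j$. Choose $\psi$ with $(\log\psi)''=H$. All mixed second derivatives of $L-\log\psi(\sum_jt_j)$ vanish, so it is a sum of univariate functions. This is (S). \qed

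\subsubsection{Proof of Corollary~\ref{cor:exp}}
Part (a) is form (E) with $\eta_j=\partial P/\partial t_j$.

In (b), the conditional law determines $\eta_j$, so $\eta_j=E_j(\theta_j^{\mathrm T}x_{-j})$ for a nonconstant analytic function $E_j$. Since $g_{jk}=t_j'\theta_{jk}E_j'$, we have $\theta_{jk}\neq0$ exactly for the neighbors $k$ of $j$. Since $\eta_j$ is affine in $t_k$,
\[
\theta_{jk}\,(E_j''/E_j')(\theta_j^{\mathrm T}x_{-j})=(t_k''/t_k')(x_k)
\]
for each neighbor $k$, wherever the denominators are nonzero. If $j$ has at least two neighbors, $E_j''/E_j'$ is therefore a constant $\gamma_j$. For any neighbor $k$ of such a node, $t_k$ is affine if and only if $\gamma_j=0$.

We claim that $\gamma_j=0$ for every node of degree at least two. If $j$ has nonadjacent neighbors $k$ and $l$, then $\partial_k\partial_l\eta_j=0$, so $\gamma_j=0$. Otherwise $j$ and its neighbors form a clique. Since $\G$ is connected and incomplete, some neighbor $k$ of $j$ is joined to a node outside this clique, so $\gamma_k=0$ by the first case. Any other neighbor $l$ of $j$ is adjacent to $k$. Hence $t_l$ is affine, and again $\gamma_j=0$.

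Thus $\eta_j$ is affine in $x$ at every node of degree at least two, and $P$ has no monomial of degree three or more. Because $\G$ is not a star, every node has a neighbor of degree at least two, so every $t_k$ is affine. This gives the stated density. Finally, $A_{jk}=g_{jk}=t_j'E_j'\theta_{jk}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:pair}}
If $n$ were constant, $X$ and $Y$ would be independent and $m$ would be constant. So the hypotheses are symmetric in the two variables. Let $\mu=\Phi''$ and $\nu=\Psi''$. These signed Radon measures are nonzero because $e^\Phi$ and $e^\Psi$ are integrable.

\medskip\noindent\emph{Step 1: an identity between measures.}
For $\chi\in C_c^\infty(\R)$ put $S_\chi(t)=\int\chi'(y)\Phi(y-t)\,dy$. This function is smooth, with $S_\chi'(t)=\int\chi(u+t)\,\mu(du)$. Integrating \eqref{eq:pair} against $\chi'(y)$ gives
\[
S_\chi(m(x))=\text{constant}+\int\chi'(y)\Psi(x-n(y))\,dy.
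\]
The right side is a difference of convex functions of $x$. Given $x_0$, we can choose $\chi$ with $S_\chi'(m(x_0))\ne0$ and, as $m$ is continuous, invert $S_\chi$ near $m(x_0)$. It follows that $m$ is locally Lipschitz and $m'$ has locally bounded variation. The same holds for $n$.

Now evaluate $-\iint F(x,y)\xi'(x)\chi'(y)\,dx\,dy$, for $\xi\in C_c^\infty(\R)$, from each side of \eqref{eq:pair}. Integration by parts gives
\begin{equation}\label{eq:measure}
\iint\xi(x)\chi(u+m(x))\,m'(x)\,dx\,\mu(du)=\iint\xi(v+n(y))\chi(y)\,n'(y)\,dy\,\nu(dv).
\end{equation}
So the image of $m'(x)dx\,\mu(du)$ under $(x,u)\mapsto(x,u+m(x))$ equals the image of $n'(y)dy\,\nu(dv)$ under $(v,y)\mapsto(v+n(y),y)$. Both maps are homeomorphisms. Let $C_m$ and $C_n$ be the supports of $m'dx$ and $n'dy$. The support of the common measure is then
\begin{equation}\label{eq:supp}
\Sigma=\{x\in C_m,\ y-m(x)\in\supp\mu\}=\{y\in C_n,\ x-n(y)\in\supp\nu\}.
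\end{equation}

\medskip\noindent\emph{Step 2: smoothness where the regressions are monotone.}
Let $\cX$ be the open set of points near which $m$ is strictly monotone, and define $\cY$ in the same way for $n$. Then $\overline{\cX}\subset C_m$. A version of $m'$ is continuous off a countable set, and its continuity points with $m'\neq0$ lie in $\cX$. Hence $m'=0$ almost everywhere outside $\cX$, and $\cX$ is nonempty. We claim that
\begin{equation}\label{eq:link}
\text{for }(x,y)\in\Sigma,\qquad x\in\cX\iff y\in\cY.
\end{equation}

Let $(x_0,y_0)\in\Sigma$, with $y_0$ in a component $J$ of $\cY$. For $\chi\in C_c^\infty(J)$, let $\tilde\chi$ be $\chi\circ(n|_J)^{-1}$ extended by zero. Substituting $t=n(y)$ in \eqref{eq:measure} gives
\begin{equation}\label{eq:boot}
(S_\chi\circ m)'(x)=\pm\int\tilde\chi(x-v)\,\nu(dv),
\end{equation}
where the sign is the direction of $n$ on $J$. The right side is continuous, so $S_\chi\circ m$ is $C^1$ and \eqref{eq:boot} holds everywhere.

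Since $y_0-m(x_0)\in\supp\mu$, some $\chi\in C_c^\infty(J)$ has $S_\chi'(m(x_0))\ne0$. Hence $m$ is $C^1$ near $x_0$. Since $x_0-n(y_0)\in\supp\nu$ and the functions $\tilde\chi$ are dense in $C_c(n(J))$, some $\chi$ makes the right side of \eqref{eq:boot} nonzero at $x_0$. Hence $m'(x_0)\ne0$ and $x_0\in\cX$. Symmetry gives \eqref{eq:link}.

Every point of $\cX$ is the first coordinate of a point of $\Sigma$, whose second coordinate is then in $\cY$. So $m$ is $C^1$ with $m'\ne0$ on $\cX$, and likewise for $n$ on $\cY$. If $n$ is $C^r$ on $\cY$, then $\tilde\chi$ is $C^r$, and \eqref{eq:boot} shows that $m$ is $C^{r+1}$ on $\cX$. By symmetry and induction, $m$ and $n$ are smooth on $\cX$ and $\cY$.

If $\cY\neq\R$, take a boundary point $y_0$ of $\cY$ and $v\in\supp\nu$. Then $(v+n(y_0),y_0)\in\Sigma$, so $\cX\ne\R$ by \eqref{eq:link}. Thus either both sets equal $\R$ or neither does.

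\medskip\noindent\emph{Step 3: the case $\cX=\cY=\R$.}
Write $u=y-m(x)$ and $v=x-n(y)$. We first show that each curve $u=u_0$ contains a point with $m'(x)n'(y)\ne1$. Otherwise $x-n(m(x)+u_0)$ is a constant $v_0$. Since $n$ is strictly monotone, the event $\mathcal E=\{Y-m(X)<u_0\}$ is then $\{X-n(Y)>v_0\}$ or $\{X-n(Y)<v_0\}$. So $\mathcal E$ is independent of $X$, and also independent of $Y$. It follows that
\[
\arctan Y-\arctan(m(X)+u_0)
\]
has the same conditional mean on $\mathcal E$ and on its complement, both of which have positive probability. But it is negative on $\mathcal E$ and nonnegative on the complement, a contradiction.

Near such a point, $(u,v)$ are smooth coordinates. Both $\partial v/\partial x$ at fixed $u$ and $\partial u/\partial y$ at fixed $v$ equal $1-m'n'$. On a small $(u,v)$-rectangle, the identity of Step 1 therefore reads
\[
\mu(du)\,dv=(n'/m')\,du\,\nu(dv).
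\]
Integrating out $v$ shows that $\mu$ has a smooth density near $u_0$. As $u_0$ was arbitrary, $\Phi$ is smooth. By symmetry so is $\Psi$, and
\begin{equation}\label{eq:second}
m'(x)\Phi''(u)=n'(y)\Psi''(v)\qquad\text{on }\R^2.
\end{equation}
If $\Phi''(u_0)=0$, then $\Psi''$ vanishes on the $v$-side of the rectangle, so $\Phi''$ vanishes near $u_0$. The zero set of $\Phi''$ is thus open and closed, and it is empty because $\mu\ne0$. Integrability gives $\Phi''<0$, and likewise $\Psi''<0$.

Apply $\partial_x\partial_y\log|\cdot|$ to \eqref{eq:second} and divide the result by \eqref{eq:second}. This gives
\[
\frac{(\log|\Phi''|)''}{\Phi''}(u)=\frac{(\log|\Psi''|)''}{\Psi''}(v).
\]
On each rectangle both sides are constant. They are therefore locally constant on $\R$, and equal to one constant $K$.

With $\omega=|\Phi''|^{-1/2}$, the equation is $2(\omega\omega''-\omega'^2)=K$. Differentiating shows that $\omega''/\omega$ is constant. Since $\omega>0$ on $\R$, either $\omega$ is constant, or
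\[
\omega=c_1e^{\beta u/2}+c_2e^{-\beta u/2},\qquad \beta\ne0,\quad c_1,c_2\ge0,\quad K=2\beta^2c_1c_2.
\]
Integrate $\Phi''=-\omega^{-2}$ twice. If $K=0$, the density $e^\Phi$ is normal or log-gamma. If $K>0$, it is log-$F$ with $\lambda=2/K$. Integrability gives the range of $a$. The same applies to $e^\Psi$, with the same $K$.

It remains to exclude a normal $e^\Phi$ paired with a log-gamma $e^\Psi$. In that case \eqref{eq:second} at a fixed $x$ would make $n'(y)e^{-\beta n(y)}$ a nonzero constant. Then $e^{-\beta n}$ would be a positive nonconstant affine function on $\R$, which is impossible.

\medskip\noindent\emph{Step 4: the case $\cX\ne\R$ and $\cY\ne\R$.}
Let $I$ and $J$ be components of $\cX$ and $\cY$, and let $x_0$ be a finite endpoint of $I$. Suppose that $(x_1,y_1)\in\Sigma\cap(I\times J)$, and put $u=y_1-m(x_1)$. By \eqref{eq:supp}, $(x,m(x)+u)\in\Sigma$ for all $x\in\overline I$. By \eqref{eq:link} and connectedness,
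\begin{equation}\label{eq:end}
m(I)+u\subset J,\qquad m(x_0)+u\notin\cY.
\end{equation}
So $m(x_0)+u$ is an endpoint of $J$. It is the right endpoint if $m(x_0)=\sup m(I)$, and the left endpoint otherwise. This determines $u$ from $I$ and $J$. In other words,
\begin{equation}\label{eq:one}
y-m(x)\text{ takes at most one value on }\Sigma\cap(I\times J).
\end{equation}

By \eqref{eq:supp}, $\Sigma\cap(I\times J)$ also contains an arc of the curve $x=n(y)+v$ through $(x_1,y_1)$, where $v=x_1-n(y_1)$. Differentiating $y-m(n(y)+v)=u$ along this arc gives $m'(x_1)n'(y_1)=1$. By \eqref{eq:supp} and \eqref{eq:link}, every $x_1\in\cX$ and $u\in\supp\mu$ arise in this way. Hence
\begin{equation}\label{eq:recip}
m'(x)\,n'(m(x)+u)=1\qquad(x\in\cX,\ u\in\supp\mu).
\end{equation}

The set $N=m(\R\setminus\cX)$ is null, because $m$ is locally Lipschitz and $m'=0$ almost everywhere outside $\cX$. If $m$ were not monotone, it would cross some level outside $N$ both upwards and downwards. The two crossings would lie in $\cX$ and have derivatives of opposite signs, contradicting \eqref{eq:recip}. So $m$ is monotone.

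Let $R$ be the interior of $m(\R)$ and let $u\in\supp\mu$. By \eqref{eq:recip}, $n'$ is nonzero and of one sign almost everywhere on $R+u$. Therefore $R+u\subset\cY$. By \eqref{eq:end}, $m(x_0)\notin R$ for each finite endpoint $x_0$ of $I$. Monotonicity then makes $m$ constant beyond each such endpoint. So $m$ is constant on a half-line and $\cX=I$. By symmetry $\cY=J$.

Every $u\in\supp\mu$ now produces a point of $\Sigma\cap(I\times J)$. By \eqref{eq:one}, $\mu$ is a single atom, and by symmetry so is $\nu$. A density whose logarithm is piecewise linear with one kink is asymmetric Laplace. \qed

\subsubsection{Proof of Theorem~\ref{thm:add}}
\emph{Sufficiency.} Single variables and normal blocks are clear. In (ii) and (iii), write $\sum_Sc_St^S=P_0+P_1t_j$. In (iv), write $\max_Sc_St^S=\max(P_0,P_1t_j)$. Each of $P_0$ and $P_1$ is continuous, free of $x_j$, and either positive or identically zero.

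In (ii), integrability forces $P_1>0$ and $a_j>0$. The conditional is then log-gamma with location $m_j=-\beta_j^{-1}\log P_1$. In (iii) and (iv), integrability forces $P_0,P_1>0$, with $0<a_j<\lambda$ and $0<a_j<1$ respectively. The conditional is then log-$F$ or asymmetric Laplace with location $m_j=\beta_j^{-1}\log(P_0/P_1)$.

\medskip\noindent\emph{Necessity.} The law of $X$ is invariant under a Gibbs sweep, which has the positive transition density $\prod_j\varphi_j(y_j-m_j(y_{<j},x_{>j}))$. So $X$ has a positive density $f$. Telescoping as in \citet{brook} gives, for almost all $(x,y)$,
\[
\frac{f(y)}{f(x)}=\prod_j\frac{\varphi_j(y_j-m_j(y_{<j},x_{>j}))}{\varphi_j(x_j-m_j(y_{<j},x_{>j}))}.
\]
Fixing a suitable $x$ shows that $f$ has a continuous positive version. For this version, $\log f(x)-\Phi_j(x_j-m_j(x_{-j}))$ is free of $x_j$. We may now restrict attention to a connected component with at least two nodes.

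Let $jk$ be an edge. Then $m_j$ is nonconstant in $x_k$ for a nonempty open set of values of the remaining variables. Almost every $(x_j,x_k)$-slice of $f$ is integrable, so Lemma~\ref{lem:pair} applies to some normalized slice. By connectedness, all errors in the component are in one class, with a common $\lambda$ in the log-$F$ case. Let $a_j$ and $\beta_j$ be their parameters.

For normal errors, $\log f+\sum_j\beta_jx_j^2/2$ is affine in each $x_j$. By Lemma~\ref{lem:multi}(a) it is a multiaffine polynomial $P(x)$. Integrability of the slices gives $(\partial_j\partial_kP)^2<\beta_j\beta_k$ almost everywhere. A bounded polynomial is constant, so $P$ has degree at most two, which gives (i).

For log-gamma errors, $-\log(f\prod_jt_j^{-a_j})$ is affine in each $t_j$ with positive slope. It is thus a multiaffine polynomial $P(t)$ with $\partial P/\partial t_j>0$ on $(0,\infty)^p$. Lemma~\ref{lem:multi}(b), applied to these derivatives, gives $c_S\ge0$ for all nonempty $S$. The constant term is absorbed in the normalization, which gives (ii).

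For log-$F$ errors, $(f\prod_jt_j^{-a_j})^{-1/\lambda}$ is positive and affine in each $t_j$. Lemma~\ref{lem:multi}(a) and (b) give (iii).

For asymmetric Laplace errors, $f^{-1}\prod_jt_j^{a_j}$ has the form $\max(c,c't_j)$ in each variable. Lemma~\ref{lem:multi}(c) gives (iv). \qed

\subsubsection{Proof of Corollary~\ref{cor:approx}}
The laws of Theorem~\ref{thm:add} have $\Delta(f)=0$. Conversely, suppose that $\Delta(f)=0$. Fix $j$ and let $Q_w$ be the law of $X_j$ given $X_{-j}=w$. Let $d(Q,Q')$ be the infimum of the total variation distances between $Q$ and the translates of $Q'$. This is a pseudometric.

Let $W$ and $W'$ be independent copies of $X_{-j}$. For any $m$ and $\varphi$, the triangle, Pinsker and Jensen inequalities give
\begin{align*}
\E\,d(Q_W,Q_{W'})&\le2\E\,\|Q_W-\varphi(\cdot-m(W))\|_{\mathrm{TV}}\\
&\le\big[2\E\,\mathrm{D_{KL}}\{Q_W\,\|\,\varphi(\cdot-m(W))\}\big]^{1/2}.
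\end{align*}
So the left side is zero. By Scheff\'e's lemma, $w\mapsto Q_w$ is continuous in total variation. Hence $d(Q_w,Q_{w'})=0$ for all $w$ and $w'$.

The distance between two densities is continuous in their relative shift and tends to one as the shift diverges. An infimum of zero is therefore attained, and all the $Q_w$ are translates of one regular density. The median of $Q_w$ is unique and hence continuous in $w$. Taking it as $m_j(w)$ gives Assumption B, and Theorem~\ref{thm:add} applies. \qed

\subsubsection{Proof of Theorem~\ref{thm:graph}}
A translation of $\varphi$ can be absorbed in the regression functions, so take $\varphi$ as in the table. Part (d) follows from Theorem~\ref{thm:add}.

For (a), use \eqref{eq:gamma} in the log-gamma case. In the normal case, use the precision matrix $\beta(\mathbb I+\delta M)$, where $M$ is the adjacency matrix and $0<\delta<1/p$.

For (b), family (iii) with the polynomial $1+\prod_j(1+t_j)$ is dominated by a multiple of $\prod_j\varphi(x_j)$, and so is integrable. It has $m_j=\beta^{-1}\log\{1+\prod_{k\ne j}(1+t_k)^{-1}\}$, so its graph is complete. Independent blocks give disjoint unions. Conversely, a connected component with at least three nodes has an analytic density of type (iii), and every node is single-index. From $g_{jk}=-\Phi_j''\,\partial_km_j$ we get $K_{jk}=(\log|\Phi_j''|)''/\Phi_j''=2/\lambda\ne0$. By Lemma~\ref{lem:curv} the component is complete.

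For (c), the constructions are \eqref{eq:lap} and \eqref{eq:diamond}. Now suppose that the neighbors of $j$ split into nonempty sets $T_1$ and $T_2$ with no edges between them. Write $y$ and $w$ for values of $x_{T_1}$ and $x_{T_2}$, so that $m_j=m_j(y,w)$. By the Hammersley--Clifford theorem,
\[
\log f=L_1(x_j,y)+L_2(x_j,w)+L_3(x_{-j}).
\]
Subtract the values at $y$ and $y'$, and take the second distributional derivative in $x_j$. This shows that the difference of point masses
\[
\delta_{m_j(y,w)}-\delta_{m_j(y',w)}
\]
is free of $w$. Since $T_1$ consists of neighbors of $j$, the difference is nonzero for some $y$ and $y'$. For that $y$, $m_j(y,\cdot)$ is constant. Keeping $y$ and varying $y'$ shows that every $m_j(y',\cdot)$ is constant. So $m_j$ is free of $w$, contradicting the fact that $T_2$ consists of neighbors of $j$.

Finally, a tree with at least three nodes has a node with two or more neighbors, no two of which are adjacent. It is therefore excluded in (b), (c) and (d). \qed

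\subsection{Auxiliary results}
\begin{lemma}\label{lem:multi}
\begin{enumerate}
\item[(a)] Let $t_j(x_j)$ be nonconstant functions. If a function $H$ on a product set is affine in each $t_j$ when the other variables are fixed, then $H$ is a multiaffine polynomial in $t$.
\item[(b)] A multiaffine polynomial that is nonnegative on $(0,\infty)^p$ has nonnegative coefficients.
\item[(c)] Let $H:(0,\infty)^p\to[0,\infty)$ have the form $\max(c,c't_j)$ in each variable, with $c,c'\ge0$ depending on the other variables. Then $H=\max_Sc_St^S$ for constants $c_S\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose two values of $x_p$ at which $t_p$ differs. Linear interpolation writes $H$ as a combination of the two corresponding slices, with coefficients affine in $t_p$. Apply induction to these slices.

(b) Set $t_j=r$ for $j\in S$ and $t_j=1/r$ otherwise. Then $P(t)/r^{|S|}\to c_S$ as $r\to\infty$.

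(c) We have $H=\max(H_0,H_1t_p)$, where $H_0=\lim_{t_p\to0}H$ and $H_1=\lim_{t_p\to\infty}H/t_p$ are finite. The class of functions $t\mapsto\max(c,c't)$ with $c,c'\ge0$ is closed under finite pointwise limits, because the value at $t=1$ bounds both parameters. So $H_0$ and $H_1$ satisfy the hypothesis in $p-1$ variables, and induction applies.
\end{proof}

\end{document}
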